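# Uniqueness and Optimal Factor Estimation in Sparse Reduced-Rank Regression with Many Predictors and Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression minimizes a least squares criterion with a group lasso penalty under a rank constraint. Chen & Huang (2012) proved that, in fixed dimensions, some local minimizer and its singular vectors are $\sqrt n$-consistent. Later work bounds the Frobenius error of a global minimizer in high dimensions. Under a sparse eigenvalue condition, Gaussian errors and a signal condition, we show that the global minimizer is unique, and that one singular value distinguishes it from every other stationary point. This minimizer estimates the span of the factor loadings at the minimax rate. With $q$ responses, the squared signal needs to grow only like $\sqrt q$, whereas the existing bounds need order $q$. Up to a constant, no method can be consistent under a weaker signal condition. The upper bounds allow correlated errors, a growing rank, arbitrarily spread singular values and a coefficient matrix that is not exactly of low rank. We also obtain consistency of variable selection and, for stronger signals, an algorithm that converges to the global minimizer from every starting point.

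KEYWORDS: group lasso, minimax rate, reduced-rank regression, singular subspace, stationary point

## 1. INTRODUCTION

In imaging and genomic studies, thousands of responses are often regressed on thousands of predictors. The aim is usually to find a few factors, each built from a few predictors, that explain the responses jointly. The sparse reduced-rank regression (SRRR) of Chen & Huang (2012) was designed for this purpose. Their main theorem states that, in fixed dimensions, the SRRR criterion has a local minimizer that is $\sqrt n$-consistent together with its singular value decomposition.

Two questions arise from this theorem. The first is which stationary point of the nonconvex criterion is the good one, and how it can be recognized. The second is how accurate the estimated factors are when the responses are numerous. Every new response adds noise to the estimated coefficient matrix, but it adds no parameters to the factor loadings.

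We answer both questions for the SRRR criterion as it stands. Suppose that $s$ of $p$ predictors are relevant, the rank is $r$, and the $q$ responses have independent standard normal errors. Let $d$ be the $r$th singular value of the mean response matrix, and put $\psi=s\{r+\log(ep/s)\}$. We show that, once $d^2$ exceeds a multiple of $\sqrt{q\psi}+\psi$, exactly one stationary point has its $r$th singular value above the noise level. This point is the global minimizer, and it estimates the span of the loadings with error of order
$$
\sqrt{\psi\,(d^2+q)}\,/\,d^2 .
$$
Both the rate and the signal condition are optimal. We first describe the stationary points (Section 2) and a step that exchanges one factor for a better one (Section 3). The main technical result is that all stationary points above the noise level are sparse (Section 4). The theorems follow from it (Section 5).

Several authors have studied SRRR in high dimensions. For a global minimizer, Bunea, She & Wegkamp (2012) bounded the squared prediction error by a multiple of $r(q+s\log p)$, and She (2017) improved this to $r(q+s)+s\log p$. He & Huang (2016) obtained $r(q+s-r)$ and selection consistency with adaptive weights. Ma, Ma & Sun (2020) treated Schatten losses for a different estimator. The bounds for SRRR control the factors only if $d^2\gg qr$. They do not address uniqueness or the other stationary points. Dubois, Delmas & Obozinski (2019) studied the criterion in a neighborhood of its optima. Guarantees for stationary points of other criteria are given by Loh & Wainwright (2015), Elsener & van de Geer (2019) and McRae & Zhang (2026).

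The closest result on the rate is that of Cai, Li & Ma (2021). They obtained it for the identity design, bounded rank and comparable singular values, with an estimator that maximizes over all sparse orthonormal frames. Its analogue in sparse principal component analysis is due to Cai, Ma & Wu (2013) and Vu & Lei (2013). We remove the three restrictions and show that SRRR itself attains the rate. Our assumptions are not nested with those of all earlier papers. In particular, the prediction bounds cited above need no signal condition, and He & Huang (2016) allow sub-Gaussian errors.

## 2. SPARSE REDUCED-RANK REGRESSION

### 2.1 The model and the penalized criterion

Consider the model
$$
Y=XC_*+E, \tag{1}
$$
where $Y$ is $n\times q$ and $X$ is a fixed $n\times p$ matrix. Write $M=XC_*$. Let $S$ be a set of $s$ indices that contains all nonzero rows of $C_*$. The working rank is $r\le\min(s,q)$, and the rank of $C_*$ may exceed $r$.

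The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$. The $j$th row of a matrix $W$ is $W^j$, and its $i$th largest singular value is $d_i(W)$. A matrix is *supported on* $T$ if its rows outside $T$ vanish. The columns of $X$ indexed by $T$ form $X_T$. The projections onto the column spaces of $X_T$ and $X$ are $P_T$ and $P_X$, and $P^\perp=I-P$. The letters $K,K_0,c,c_0$ denote positive absolute constants.

The SRRR estimator minimizes
$$
Q(C)=\|Y-XC\|^2+2\rho(C),\qquad \rho(C)=\sum_{j=1}^p\lambda_j\|C^j\|, \tag{2}
$$
subject to $\operatorname{rank}(C)\le r$, where $\lambda_j\ge0$. We write $\rho_{S^c}$ for the sum restricted to $j\notin S$. Two conditions are used throughout.

**C1.** For some $\kappa\in(0,1]$ and $m=\lceil 576s/\kappa^4\rceil$, every vector $w$ with at most $2m$ nonzero entries satisfies $\kappa\|w\|\le\|Xw\|\le\|w\|$.

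**C2.** For some $\lambda>0$, we have $\lambda_j\ge\lambda$ for $j\notin S$, and $\sum_{j\in S}\lambda_j^2\le s\lambda^2$.

Condition C1 is a sparse Riesz condition (Zhang & Huang 2008). It presumes that the usual design has been divided by a multiple of $\sqrt n$, so a bounded estimation error on our scale corresponds to the $\sqrt n$ rate. Condition C2 covers equal weights as well as adaptive weights. We put
$$
\epsilon=\lambda\sqrt s,\qquad \eta=\epsilon/\kappa^3 .
$$

The criterion controls $XC$ and the rows of $C$ outside $S$, and $X_S$ has full column rank. Hence $Q$ has bounded level sets and minimizers exist.

### 2.2 Stationary points

Write $C=BA^T$, where $A$ is $q\times r$ and $A^TA=I$, and let $f(A)=\min_BQ(BA^T)$. A matrix $B$ attains this minimum if and only if the residual $R=YA-XB$ satisfies
$$
\|X_j^TR\|\le\lambda_j\ \text{ for all }j,\qquad X_j^TR=\lambda_jB^j/\|B^j\|\ \text{ if }B^j\ne0. \tag{3}
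$$
In that case the matrix
$$
\Gamma=A^TY^TXB=B^TX^TXB+\sum_{j:\,B^j\ne0}\lambda_j\frac{(B^j)^TB^j}{\|B^j\|} \tag{4}
$$
is symmetric and nonnegative definite. The first order condition for $A$ on the Stiefel manifold then reads
$$
Y^TXB=A\Gamma. \tag{5}
$$

**Definition 1** *The matrix $C=BA^T$ is a stationary point if (3) and (5) hold. Its strength is $\gamma(C)=\{d_r(Y^TXC)\}^{1/2}$.*

Every local minimizer is a stationary point. By (5), $\gamma(C)^2$ is the smallest eigenvalue of $\Gamma$. It is also the smallest singular value computed in the Procrustes step of Chen and Huang's algorithm.

Uniqueness of the minimizer requires some assumption, although Lemma 1 of Chen & Huang (2012) states it without one. For example, let $X=Y=I_2$, $r=1$ and $\lambda_1=\lambda_2=\lambda<1$. Then $\operatorname{diag}(1-\lambda,0)$ and $\operatorname{diag}(0,1-\lambda)$ are both global minimizers.

## 3. NUMERICAL SOLUTION

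The following lemma bounds the effect of exchanging one column direction of $A$ for another. It is used both in the algorithm and in the statistical analysis. All proofs are in the Appendix.

**Lemma 1** *Assume C1 and C2, and let $(A,B)$ satisfy (3). Let $e\in\mathbb R^r$ be a unit vector, and let $a\in\mathbb R^q$ be a unit vector orthogonal to the columns of $A(I-ee^T)$. Then*
$$
f\{A(I-ee^T)+ae^T\}\le f(A)+e^T\Gamma e-(\|P_SYa\|-\eta)_+^2 .
$$

Adding this exchange to the alternating algorithm of Chen & Huang (2012) gives the following procedure.

**Algorithm 1.** Start from any $A_0$ with orthonormal columns. For $t=0,1,\ldots$:

1. Compute $B_t$ minimizing $Q(BA_t^T)$, and put $\Gamma_t=A_t^TY^TXB_t$.
2. Compute the Procrustes solution $A'$, which minimizes $Q(B_tA^T)$ over $A^TA=I$.
3. Let $e$ be a unit eigenvector for the smallest eigenvalue of $\Gamma_t$. Let $a$ maximize $\|P_XYa\|$ among unit vectors orthogonal to the columns of $A_t(I-ee^T)$. Put $A''=A_t(I-ee^T)+ae^T$.
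4. Let $A_{t+1}$ be whichever of $A'$ and $A''$ has the smaller value of $f$.

Each step requires only group lasso fits or singular value decompositions. The original algorithm always takes $A_{t+1}=A'$.

## 4. GEOMETRY OF THE STATIONARY POINTS

Let $N(W)$ be the infimum of $\sum_k\|W_k\|$ over decompositions $W=\sum_kW_k$ into matrices with at most $m$ nonzero rows. This is the row version of the norm of Argyriou, Foygel & Srebro (2012). Its dual is
$$
N^*(G)=\max_{|T|\le m}\Big(\sum_{j\in T}\|G^j\|^2\Big)^{1/2}.
$$
We have $\|W\|\le N(W)$ and $N(WG)\le N(W)\|G\|_{\rm op}$. Under C1, $\|XW\|\le N(W)$ and $N^*(X^TG)\le\|G\|$.

We also use the norm $\|H\|_{(r)}=\{\sum_{i\le r}d_i(H)^2\}^{1/2}$. It satisfies $\|HG\|\le\|H\|_{(r)}\|G\|_{\rm op}$ whenever $G$ has rank at most $r$.

**C3.** The rows of $E$ are independent $\mathcal N(0,\Sigma_e)$ vectors. With $\sigma^2=\|\Sigma_e\|_{\rm op}>0$ and $\nu^2=\operatorname{tr}\Sigma_e$, the penalty level satisfies $\lambda\ge K_0\kappa^{-2}\sigma\{r+\log(ep/s)\}^{1/2}$ for a sufficiently large $K_0$.

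When $\Sigma_e=\sigma^2I$, the noise level is $\nu=\sigma\sqrt q$. It can be far larger than the signal, so we cannot afford to lose a constant factor in front of it. The next inequality loses none.

**Lemma 2** *Let $E$ be as in C3, and let $\mathcal Z$ be a set of $n\times r$ matrices with $\|Z\|\le1$, where $r\le n$. Put $w(\mathcal Z)=\mathbb E\sup_{Z\in\mathcal Z}\langle G,Z\rangle$, where $G$ has independent standard normal entries. For $u\ge1$, with probability at least $1-e^{-u^2}$,*
$$
\sup_{Z\in\mathcal Z}\big\{\|E^TZ\|_{\rm nuc}-\nu\|Z\|_{\rm nuc}\big\}\le K\sigma\{w(\mathcal Z)+r+u\}.
$$

For $r=1$, inequalities of this kind are due to Gordon (1988), Schechtman (2006) and Liaw et al. (2017). Like the last two papers, we bound increments and then apply chaining. The increment bound rests on the stability of the polar factor under multiplicative perturbations, a phenomenon studied by Li (1997).

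Let $\Pi$ be the projection onto the row space of $P_SY$. For a number $\nu\ge0$, let $\mathcal E$ be the event on which the following three statements hold.

- **(E1)** $\langle E,XC\rangle\le\nu\|XC\|_{\rm nuc}+\epsilon N(C)$ for every $C$ of rank at most $r$.
- **(E2)** $\|(P_T-P_S)E\Pi\|_{(r)}\le\epsilon$ for every $T\supseteq S$ with $|T|\le3m$.
- **(E3)** For every such $T$ there is a matrix $O_T$ with $O_TO_T^T=P_T$, $O_TM^T=0$ and $\|P_TE-\nu O_T\|_{(r)}\le\epsilon$.

Wherever $O_T$ appears, matrices with $q$ columns are padded with $n$ zero columns, so that there is room for $O_T$.

**Lemma 3** *Under C1 and C3, $\Pr(\mathcal E)\ge1-3\exp(-c\epsilon^2/\sigma^2)$.*

The next lemma is the central step. It does not assume that the stationary point is close to $C_*$.

**Lemma 4** *Assume C1 and C2. On $\mathcal E$, every stationary point with $\gamma(C)\ge\nu+36\eta$ has fewer than $m-s$ nonzero rows outside $S$, and its residual satisfies $N^*(X^TR)\le11\epsilon/\kappa^2$.*

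We also need a perturbation bound of a standard type for the truncated singular value decomposition.

**Lemma 5** *Suppose that $d_r(H)=a>b\ge d_{r+1}(H)$. Let $H_r$ and $F$ be best approximations of rank at most $r$ to $H$ and $H+\Xi$, respectively. Then $\|F-H_r\|\le2\sqrt2\,\|\Xi\|_{(r)}\,a/(a-b)$.*

## 5. FINITE-SAMPLE ANALYSIS

Put $d_i=d_i(M)$, $\omega_i=(d_i^2+\nu^2)^{1/2}$ and $g=\omega_r-\omega_{r+1}$. The signal condition is the following.

**C4.** $g\ge100\eta$.

Let $P_*$ project onto the $r$ leading left singular vectors of $M$. Let $C_{*r}$ be the matrix supported on $S$ with $XC_{*r}=P_*M$. It equals $C_*$ when $C_*$ has rank $r$. Let $U_*$ and $\widehat U$ hold the $r$ left singular vectors of $C_{*r}$ and of the estimator $\widehat C$. The distance between their spans is $\|\sin\Theta(\widehat U,U_*)\|=\|(I-\widehat U\widehat U^T)U_*\|$.

**Theorem 1** *(Uniqueness and accuracy of parameter estimation). Assume C1, C2 and C4. The following statements hold on $\mathcal E$. In particular, under C3 they hold with probability at least $1-3\exp(-c\epsilon^2/\sigma^2)$, simultaneously for all weights satisfying C2.*

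*(i) Problem (2) has a unique global minimizer $\widehat C$. It has rank $r$, at most $m$ nonzero rows, and strength $\gamma(\widehat C)\ge\omega_r-2\eta$. Every other stationary point $C$ satisfies*
$$
\gamma(C)<\omega_{r+1}+36\eta,\qquad Q(C)\ge Q(\widehat C)+\tfrac12(d_r^2-d_{r+1}^2).
$$

*(ii) The estimated factors satisfy*
$$
\|\sin\Theta(\widehat U,U_*)\|\le\frac{49\eta}{\kappa g},\qquad \max_{i\le r}|d_i(X\widehat C)-\omega_i|\le17\eta .
$$

*(iii) Each of the three quantities*
$$
\|X\widehat C-P_*Y\|,\qquad \big|\,\|X(\widehat C-C_{*r})\|-\nu\sqrt r\,\big|,\qquad \big|\,\|X(\widehat C-C_{*r})\|_{\rm op}-\nu\,\big|
$$
*is at most $50\eta\,\omega_r/g$.*

The proof has three steps. Lemma 1 shows that a global minimizer has large strength. Lemma 4 shows that every stationary point of large strength is sparse. Such a point is then the unique best rank-$r$ approximation of a modified response matrix, and this forces it to be the global minimizer.

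To interpret the theorem, let $C_*$ have rank $r$, let $\Sigma_e=\sigma^2I$, fix $\kappa$, and take the smallest $\lambda$ allowed by C3. Then $\eta\asymp\sigma\sqrt\psi$, where $\psi=s\{r+\log(ep/s)\}$. Condition C4 is equivalent to $d_r^2\ge200\eta\nu+10^4\eta^2$, and $g\ge d_r^2/(2\omega_r)$. Thus
$$
d_r^2\gtrsim\sigma^2(\sqrt{q\psi}+\psi)\quad\text{implies}\quad\|\sin\Theta(\widehat U,U_*)\|\lesssim\frac{\sigma\sqrt{\psi(d_r^2+q\sigma^2)}}{d_r^2}. \tag{6}
$$
By part (i), a stationary point is the global minimizer if and only if its strength is at least $\sigma\sqrt q+36\eta$.

Part (iii) compares SRRR with the fit $P_*Y$ of an oracle that knows the latent factors. Here $50\eta\omega_r/g\le50\eta+\nu/2$. The squared Frobenius error is therefore $O\{\sigma^2(qr+\psi)\}$, and the squared operator norm error is $O\{\sigma^2(q+\psi)\}$. If $\eta=o(\min(g,\nu))$, the squared Frobenius error is $\{1+o(1)\}\sigma^2qr$.

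It follows that (6) cannot be deduced from a bound on the size of $\widehat C-C_*$. For example, take $r=\sigma=1$, $\psi\asymp q^{1/3}$ and $d_1^2=q^{3/4}$. The error of $X\widehat C$ is then of larger order than $\|M\|$, yet the error of $\widehat U$ is $O(q^{-1/12})$.

Theorem 1 also strengthens the fixed-dimension result without requiring normality. If $\|P_XE\|\le\epsilon$, then $\mathcal E$ holds with $\nu=0$. In the setting of Chen & Huang (2012), $\|P_XE\|=O_P(1)$, $d_r\to\infty$, and $\lambda_j\to0$ for the relevant predictors. Take $\lambda$ to be a large constant and $S=\{j:\lambda_j\le\lambda\}$. The global minimizer is then unique with probability tending to one, and it is $\sqrt n$-consistent.

For variable selection, put $S_j=S\setminus\{j\}$ and $\beta_j=(X_{S_j}^TX_{S_j})^{-1}X_{S_j}^TX_j$. For $\alpha\in(0,1)$, define
$$
t_j=\sum_{i\in S_j}|\beta_{ji}|\lambda_i+\sigma\big\{\sqrt r+\sqrt{2\log(p/\alpha)}\big\}.
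$$

**Theorem 2** *(Consistency of variable selection). Assume C1–C4, with nonrandom weights such that $\lambda_j\ge t_j$ for all $j\notin S$. With probability at least $1-\alpha-3\exp(-c\epsilon^2/\sigma^2)$:*

*(i) $\widehat C^j=0$ for all $j\notin S$;*

*(ii) if $C_*$ has rank $r$, then $\widehat C^j\ne0$ for every $j$ with $\|C_*^j\|>\kappa^{-2}(3+4\nu/d_r)(\lambda_j+t_j)$.*

The condition on the weights does not involve $q$. Suppose that the $\ell_1$ norms of the $\beta_j$ are bounded, and are at most $1/2$ for $j\notin S$. Then equal weights of order $\sigma(r+\log p)^{1/2}$ suffice. If also $d_r\ge\nu$, all rows exceeding a multiple of that size are selected. On the same scale, He & Huang (2016) require weights outside $S$ of larger order than $\{q\log p+r(q+s-r)\}^{1/2}$.

**Theorem 3** *(Convergence of the algorithm). Assume C1, C2 and C4. On $\mathcal E$, the iterates $B_tA_t^T$ converge to $\widehat C$ in each of the following cases:*

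*(i) for the original algorithm or Algorithm 1, if $f(A_0)<Q(\widehat C)+(d_r^2-d_{r+1}^2)/2$;*

*(ii) for Algorithm 1 and every $A_0$, if $g\ge100\eta+\|P_XE\|_{\rm op}$.*

The expectation of $\|P_XE\|_{\rm op}$ is at most $\nu+\sigma\{\operatorname{rank}(X)\}^{1/2}$, so case (ii) asks for more signal than C4. We do not claim that $\widehat C$ can be computed efficiently under C4 alone. The related sparse principal component problem is believed to be hard near its statistical threshold (Berthet & Rigollet 2013).

**Theorem 4** *(Optimality). Let the entries of $E$ be independent $\mathcal N(0,\sigma^2)$ variables.*

*(i) Assume C1, $2r\le\min(s,q)$ and $\psi\ge K$. For every $d>0$ and every estimator $\widetilde U$, there is a matrix $C_*$ of rank $r$, with at most $s$ nonzero rows and $d_r\ge d$, such that with probability at least $1/4$,*
$$
\|\sin\Theta(\widetilde U,U_*)\|\ge c_\kappa\min\Big\{1,\frac{\sigma\sqrt{\psi(d^2+q\sigma^2)}}{d^2}\Big\}.
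$$
*Here $c_\kappa>0$ depends only on $\kappa$.*

*(ii) Let $X^TX=I$ and $r=\sigma=1$. Let all weights equal $\lambda$, where $K\sqrt{\log p}\le\lambda\le\sqrt q/4$. Suppose that $C_*$ has rank one and $\max_j\|C_*^j\|\le\sqrt q$. With probability at least $1-1/p$, for every $j\notin S$ there is a strict local minimizer whose only nonzero row is row $j$ and whose strength is at least $\nu-2\lambda$.*

Part (i) shows that the rate and the signal condition in (6) are optimal up to constants. Part (ii) is compatible with C1–C4: take all $s$ relevant rows of norm $\sqrt q$, with $q/\lambda^2$ large. Hence the accuracy statements of Theorem 1 do not extend to all local minimizers. Moreover, the leading term $\nu$ of the strength threshold cannot be lowered.

## APPENDIX

We use Gaussian concentration in the following form. A function of $E$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by more than $\sigma u$ with probability at most $e^{-u^2/2}$.

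**Proof of Lemma 1.** Put $b=Be$ and $C_-=B(I-ee^T)A^T$. Passing from $BA^T$ to $C_-$ raises the residual sum of squares by
$$
2\langle YAe,Xb\rangle-\|Xb\|^2=2e^T\Gamma e-\|Xb\|^2 .
$$
For a nonzero row, $\|B^j\|-(\|B^j\|^2-b_j^2)^{1/2}\ge b_j^2/(2\|B^j\|)$. By (4), the term $2\rho$ therefore falls by at least $e^T\Gamma e-\|Xb\|^2$. Hence $Q(C_-)\le f(A)+e^T\Gamma e$.

Let $t=(\|P_SYa\|-\eta)_+$. Choose $w$ supported on $S$ so that $Xw$ has length $t$ and the direction of $P_SYa$. Then $\rho(wa^T)\le\epsilon\|w\|\le\eta t$. Since $C_-a=0$,
$$
Q(C_-+wa^T)\le Q(C_-)-2t\|P_SYa\|+t^2+2\eta t=Q(C_-)-t^2 .
$$
Finally, $C_-+wa^T=\{B(I-ee^T)+we^T\}\{A(I-ee^T)+ae^T\}^T$. ∎

**Proof of Lemma 2.** *Step 1: a Lipschitz bound.* Let $G$ be a symmetric $k\times k$ matrix with eigenvalues at least $1/\sqrt2$. We claim that
$$
h(H)=\|GH\|_{\rm nuc}-\|H\|_{\rm nuc}
$$
is Lipschitz on $k\times k$ matrices, with constant $(1+\sqrt2)\|G-I\|$.

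The function $h$ is Lipschitz with some constant, and almost every $H$ is invertible. It therefore suffices to bound the gradient at an invertible $H$. Let $L=\log G$, and let $O_t$ be the orthogonal polar factor of $H_t=e^{tL}H$. The gradient is
$$
GO_1-O_0=(G-I)O_1+(O_1-O_0).
$$
Write $H_t=U\operatorname{diag}(\mu_i)V^T$. Differentiating the symmetry of $O_t^TH_t$ and the orthogonality of $O_t$ gives
$$
(U^T\dot O_tV)_{ij}=(U^TLU)_{ij}\,\frac{\mu_j-\mu_i}{\mu_i+\mu_j}.
$$
Thus $\|O_1-O_0\|\le\|L\|\le\sqrt2\|G-I\|$, which proves the claim.

*Step 2: increments.* Define
$$
\Phi(Z)=\operatorname{tr}\big[\{Z^T(EE^T+\nu^2I)Z/2\}^{1/2}\big]-\nu\|Z\|_{\rm nuc}.
$$
The trace of the square root is concave, so $\|E^TZ\|_{\rm nuc}-\nu\|Z\|_{\rm nuc}\le2\Phi(Z)$.

Fix $Z$ and $Z'$. Let $\Omega$ have $k=\min(n,2r)$ orthonormal columns whose span contains the columns of both. Put $\bar E=\Omega^TE$ and $\delta^2=\sum_{i\le k}\{d_i(\bar E)-\nu\}^2$. The matrix $G=\{(\bar E\bar E^T/\nu^2+I)/2\}^{1/2}$ has eigenvalues at least $1/\sqrt2$ and satisfies $\nu\|G-I\|\le\delta/\sqrt2$. After padding with zero columns, $\Phi(Z)=\nu h(\Omega^TZ)$, and likewise for $Z'$. Step 1 gives
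$$
|\Phi(Z)-\Phi(Z')|\le2\delta\|Z-Z'\|.
$$
Singular values are jointly 1-Lipschitz in the Frobenius norm, so $\delta$ is 1-Lipschitz in $E$. Also,
$$
\mathbb E\delta^2\le\nu^{-2}\,\mathbb E\|\bar E\bar E^T-\nu^2I\|^2=\nu^{-2}k(k+1)\operatorname{tr}(\Sigma_e^2)\le9r^2\sigma^2 .
$$
Therefore
$$
\Pr\big\{|\Phi(Z)-\Phi(Z')|>2\sigma(3r+t)\|Z-Z'\|\big\}\le e^{-t^2/2}. \tag{7}
$$

*Step 3: chaining.* By continuity we may take $\mathcal Z$ finite. The majorizing measure theorem (Talagrand 2014, Theorem 2.4.1) provides sets $\mathcal Z_\ell\subseteq\mathcal Z$ with $|\mathcal Z_\ell|\le2^{2^\ell}$ and maps $\pi_\ell:\mathcal Z\to\mathcal Z_\ell$ such that
$$
\sum_{\ell\ge0}2^{\ell/2}\|Z-\pi_\ell Z\|\le Kw(\mathcal Z)\quad\text{for all }Z\in\mathcal Z .
$$
Let $\ell_0$ be the least integer with $2^{\ell_0/2}\ge r+u$. Apply (7) with $t=4\cdot2^{\ell/2}$ to the pairs $(\pi_\ell Z,0)$ for $\ell=\ell_0$, and to the pairs $(\pi_\ell Z,\pi_{\ell-1}Z)$ for $\ell>\ell_0$. The total failure probability is at most $\sum_{\ell\ge\ell_0}2^{2^{\ell+1}}e^{-8\cdot2^\ell}\le e^{-u^2}$. Otherwise, since $\Phi(0)=0$,
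$$
\Phi(Z)\le14\sigma\Big\{2^{\ell_0/2}+\sum_{\ell>\ell_0}2^{\ell/2}\|\pi_\ell Z-\pi_{\ell-1}Z\|\Big\}\le K\sigma\{r+u+w(\mathcal Z)\}.\qquad∎
$$

**Proof of Lemma 3.** By C3, $\epsilon^2\ge(K_0^2/577)\,\sigma^2m\{r+\log(ep/s)\}$. For $k\ge s$, there are at most $(ep/s)^k$ index sets of size at most $k$.

For (E1), take $\mathcal Z=\{XW:W\in\mathbb R^{p\times r},\,N(W)\le1\}$. For standard normal $G$ and $|T|\le m$, the function $\|X_T^TG\|$ is 1-Lipschitz and has mean at most $\sqrt{mr}$. Hence
$$
w(\mathcal Z)=\mathbb E N^*(X^TG)\le\sqrt{mr}+\{2m\log(ep/s)\}^{1/2}.
$$
Apply Lemma 2 with $u$ a small multiple of $\epsilon/\sigma$. By homogeneity, $\|E^TXW\|_{\rm nuc}\le\nu\|XW\|_{\rm nuc}+\epsilon N(W)$ for all $W$. This gives (E1) on writing $C=WA^T$ with $A^TA=I$.

For (E2), fix $T$. The matrix $(P_T-P_S)E$ is independent of $\Pi$, and $\Pi$ has rank at most $s$. Given $\Pi$, the norm in (E2) is 1-Lipschitz in $(P_T-P_S)E$, and its mean is at most $\sigma\sqrt r(\sqrt{3m}+\sqrt s)$.

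For (E3), let $D_T$ be the minimum of $\|P_TE-\nu O\|_{(r)}$ over all $O$ with $OO^T=P_T$ and $OM^T=0$. It is 1-Lipschitz in $E$. Let $\Omega$ be an $n\times k$ orthonormal basis of the range of $P_T$, and put $\bar E=\Omega^TE$ and $\zeta=\max_{\|x\|=1}|\,\|\bar E^Tx\|-\nu|$.

Bernstein's inequality for Gaussian quadratic forms, applied on a $1/4$-net of the sphere, gives
$$
\|\bar E\bar E^T-\nu^2I\|_{\rm op}\le K(\nu\sigma t+\sigma^2t^2)
$$
with probability at least $1-2e^{-t^2}$, for $t\ge\sqrt k$. For $y\ge0$ we have $|y-\nu|\le\min\{|y^2-\nu^2|/\nu,\,|y^2-\nu^2|^{1/2}\}$. Thus $\zeta\le K\sigma t$ on the same event, and $\mathbb E\zeta\le K\sigma\sqrt k$.

Let $\Pi_*$ project onto the row space of $M$. Because of the padding, there is a polar decomposition $\bar E\Pi_*^\perp=H\bar O$ with $H$ nonnegative definite, $\bar O\bar O^T=I_k$ and $\bar O\Pi_*=0$. We have $\|H-\nu I\|_{\rm op}\le\zeta+\|\bar E\Pi_*\|_{\rm op}$. Taking $O=\Omega\bar O$ yields
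$$
\mathbb ED_T\le\sqrt r\,\mathbb E(\zeta+2\|\bar E\Pi_*\|_{\rm op})\le K\sigma\sqrt{mr}.
$$

For large $K_0$, the means in (E2) and (E3) are at most $\epsilon/2$. By concentration and a union bound over $T$, each statement fails with probability at most $(ep/s)^{3m}e^{-\epsilon^2/(8\sigma^2)}\le e^{-\epsilon^2/(16\sigma^2)}$. ∎

**Proof of Lemma 4.** *Step 1: two preliminary bounds.* We use the block argument familiar from Bickel, Ritov & Tsybakov (2009). Given $W$, sort its rows outside $S$ by decreasing norm and split them into blocks $T_1,T_2,\ldots$ of size $m$, the last possibly smaller. Let $W_T$ denote $W$ with the rows outside $T$ set to zero. Then
$$
v:=\sum_{k\ge2}\|W_{T_k}\|\le\frac{\rho_{S^c}(W)}{\lambda\sqrt m},\qquad \kappa\|W_{S\cup T_1}\|\le\|XW\|+v .
$$
Hence $N(W)\le\sqrt2\|W_{S\cup T_1}\|+v\le3\kappa^{-1}(\|XW\|+v)$. By the choice of $m$,
$$
8\epsilon N(W)\le24\kappa^{-1}\epsilon\|XW\|+\rho_{S^c}(W). \tag{8}
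$$
Since $X_T^TP_S^\perp=X_T^T(P_{T\cup S}-P_S)$, (E2) gives
$$
N^*(X^TP_S^\perp E\Pi G)\le\epsilon\|G\|_{\rm op}\quad\text{for every }q\times r\text{ matrix }G. \tag{9}
$$

*Step 2: the part of the fit outside the span of $X_S$.* Write $\gamma=\gamma(C)$. Let $\bar B$ be supported on $S$ with $X\bar B=P_SXB$. Put
$$
\Delta=B-\bar B,\qquad Z=X\Delta=P_S^\perp XB,\qquad L=\Pi^\perp A .
$$
We have $M^TZ=0$ and $\Pi^\perp Y^TP_S=0$. Multiplying (5) by $\Pi^\perp$ therefore gives
$$
L\Gamma=\Pi^\perp E^TZ. \tag{10}
$$
From $XB=YA-R$ we obtain
$$
\|Z\|^2=\langle Z,E\Pi A\rangle+\langle Z,EL\rangle-\langle\Delta,X^TR\rangle. \tag{11}
$$
The first term is at most $\epsilon N(\Delta)$, by (9). The rows of $\Delta$ and $B$ agree outside $S$, so (3) and C2 give $\langle\Delta,X^TR\rangle\ge\rho_{S^c}(\Delta)-\epsilon N(\Delta)$.

By (10), the middle term of (11) equals $h^2$, where $h=\|L\Gamma^{1/2}\|\ge\gamma\|L\|$. Applying (E1) to $\Delta L^T$ gives
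$$
h^2\le\nu\|Z\|\|L\|+\epsilon N(\Delta)\le\tfrac12h^2+\frac{\nu^2}{2\gamma^2}\|Z\|^2+\epsilon N(\Delta).
$$
With $\theta=1-\nu^2/\gamma^2$, identity (11) now yields
$$
\theta\|Z\|^2+\rho_{S^c}(\Delta)\le4\epsilon N(\Delta).
$$
Adding (8) with $W=\Delta$, we find
$$
4\epsilon N(\Delta)\le24\kappa^{-1}\epsilon\|Z\|-\theta\|Z\|^2\le\frac{144\epsilon^2}{\kappa^2\theta}.
$$
Since $\theta\ge(\gamma-\nu)/\gamma\ge36\eta/\gamma$, it follows that $N(\Delta)\le\gamma$.

*Step 3: the effective noise.* Put $J=I-\nu^2\Gamma^{-1}$, which is positive definite. Substitute $A=\Pi A+L$ and (10) into $R=P_SR+P_S^\perp EA-Z$. This gives $R=\xi-X\Delta J$, where
$$
\xi=P_SR+P_S^\perp E\Pi(A-E^TZ\Gamma^{-1})+P_S^\perp(EE^T-\nu^2I)Z\Gamma^{-1}.
$$
By (3), C1 and C2, $\|P_SR\|\le\epsilon/\kappa$. For the sets $T$ in (E3),
$$
\|P_TE\|_{\rm op}\le\nu+\epsilon\le\gamma,\qquad\|P_T(EE^T-\nu^2I)P_T\|_{\rm op}\le2\nu\epsilon+\epsilon^2\le2\gamma\epsilon .
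$$
Decompose $\Delta$ into pieces with at most $m$ nonzero rows. Apply these bounds with $T$ the union of $S$, the support of one piece, and the set in the definition of $N^*$. Since $N(\Delta)\le\gamma$, we get
$$
\|E^TZ\|\le\gamma^2,\qquad N^*\{X^TP_S^\perp(EE^T-\nu^2I)Z\}\le2\gamma^2\epsilon .
$$
Together with (9) and $\|\Gamma^{-1}\|_{\rm op}=\gamma^{-2}$, this gives
$$
N^*(X^T\xi)\le\epsilon/\kappa+2\epsilon+2\epsilon\le5\epsilon/\kappa. \tag{12}
$$

*Step 4: sparsity.* We use a continuity argument in the spirit of Zhang & Huang (2008). Hold $\xi$, $\bar B$ and $J$ fixed, and put $\Upsilon=X\bar B+\xi J^{-1}$. For $t\in[0,1]$, let $B_t$ minimize the convex function
$$
B'\mapsto\|(t\Upsilon-XB')J^{1/2}\|^2+2\rho(B').
$$
Put $\Delta_t=B_t-t\bar B$ and $R_t=(t\Upsilon-XB_t)J=t\xi-X\Delta_tJ$. The optimality condition is (3) for the pair $(R_t,B_t)$. We may therefore take $B_0=0$ and $B_1=B$.

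Monotonicity of subgradients gives $\langle R_t-R_{t'},X(B_t-B_{t'})\rangle\ge0$. It follows that $\|X(B_t-B_{t'})J^{1/2}\|\le|t-t'|\,\|\Upsilon J^{1/2}\|$. Thus $\phi(t)=N^*(X^TR_t)$ is continuous, and $\phi(0)=0$.

Suppose that $\phi(t)<\lambda\sqrt{m-s}$. By (3), $B_t$ has fewer than $m-s$ nonzero rows outside $S$, so $\Delta_t$ has at most $m$ nonzero rows. For $j\notin S$ we have $\langle X_j^TR_t,\Delta_t^jJ\rangle\ge0$, because $\Delta_t^j=B_t^j$ and $J$ is positive definite. By (12), C2 and C1,
$$
\|X\Delta_tJ\|^2=\langle t\xi-R_t,X\Delta_tJ\rangle\le(5\epsilon/\kappa+\epsilon)\|\Delta_tJ\|\le6\epsilon\kappa^{-2}\|X\Delta_tJ\|.
$$
Hence $\phi(t)\le11\epsilon/\kappa^2$.

Since $11\epsilon/\kappa^2<\lambda\sqrt{m-s}$, the continuous function $\phi$ cannot leave the interval $[0,11\epsilon/\kappa^2]$. Taking $t=1$ proves both assertions. ∎

**Proof of Lemma 5.** If $b>0$, then $H_r$ is also a best rank-$r$ approximation to $H_r+(a/b)(H-H_r)$. Comparing it with $F$ gives
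$$
2\langle H-H_r,F-H_r\rangle\le(b/a)\|F-H_r\|^2 .
$$
This is trivially true if $b=0$. The optimality of $F$, and the fact that $F-H_r$ has rank at most $2r$, now give
$$
\|F-H_r\|^2\le2\langle H-H_r+\Xi,F-H_r\rangle\le(b/a)\|F-H_r\|^2+2\sqrt2\|\Xi\|_{(r)}\|F-H_r\|.\qquad∎
$$

**Proof of Theorem 1.** For $T$ as in (E3), put $M_T=M+\nu O_T$. Then $M_TM_T^T=MM^T+\nu^2P_T$, and C4 implies $d_r>d_{r+1}$. Hence $d_i(M_T)=\omega_i$ for $i\le r$, and $d_{r+1}(M_T)\le\omega_{r+1}$. The best rank-$r$ approximation of $M_T$ is $P_*M_T$. Taking $T=S$ and using Weyl's inequality gives $d_r(P_SY)\ge\omega_r-\eta$.

We first prove (i). Let $C$ be any stationary point, and choose $e$ in Lemma 1 with $e^T\Gamma e=\gamma(C)^2$. The vector $a$ is subject to $r-1$ linear constraints, so it can be chosen with $\|P_SYa\|\ge d_r(P_SY)$. Therefore
$$
\min_{\operatorname{rank}(C')\le r}Q(C')\le Q(C)+\gamma(C)^2-(\omega_r-2\eta)^2. \tag{13}
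$$
In particular, every global minimizer has strength at least $\omega_r-2\eta$, which exceeds $\omega_{r+1}+36\eta$.

Now let $C=BA^T$ be any stationary point with $\gamma(C)\ge\omega_{r+1}+36\eta$, and let $\widehat C$ be any global minimizer. We show that $C=\widehat C$. Lemma 4 applies to both, since $\omega_{r+1}\ge\nu$. The union $T$ of $S$ and their supports thus has at most $2m$ elements, and
$$
\|P_TR\|\le\|X_T^TR\|/\kappa\le11\sqrt2\,\eta\le16\eta .
$$
Define $\widetilde Y=P_T(Y-RA^T)$. By (E3),
$$
\widetilde Y=M_T+\Xi,\qquad\|\Xi\|_{(r)}\le17\eta, \tag{14}
$$
so $d_{r+1}(\widetilde Y)\le\omega_{r+1}+17\eta$. For every unit vector $e$,
$$
\gamma(C)^2\le e^T\Gamma e=\|XBe\|^2+\langle P_TRe,XBe\rangle\le(\|XBe\|+8\eta)^2 .
$$
Consequently $d_r(XC)\ge\omega_{r+1}+28\eta>d_{r+1}(\widetilde Y)$.

We can also write $\widetilde Y=XC+P_TY(I-AA^T)$. The two summands have orthogonal row spaces and, by (5), orthogonal column spaces. The nonzero singular values of $\widetilde Y$ are therefore those of the two summands taken together. Those of $XC$ exceed $d_{r+1}(\widetilde Y)$, so they are the $r$ largest. Thus $XC$ is the unique best rank-$r$ approximation of $\widetilde Y$.

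By (3), $\rho(C')\ge\langle RA^T,XC'\rangle$ for all $C'$, with equality at $C'=C$. For $C'$ supported on $T$, it follows that
$$
Q(C')-Q(C)\ge\|\widetilde Y-XC'\|^2-\|\widetilde Y-XC\|^2 .
$$
Taking $C'=\widehat C$ gives $X\widehat C=XC$, and C1 gives $\widehat C=C$. This proves uniqueness, the claims about rank and sparsity, and the bound on the strength of the other stationary points. For any of those points, (13) and C4 give
$$
Q(C)-Q(\widehat C)\ge(g-38\eta)(\omega_r+\omega_{r+1})\ge\tfrac12(d_r^2-d_{r+1}^2).
$$

We turn to (ii) and (iii). Since $X\widehat C$ is the best rank-$r$ approximation of $\widetilde Y$, the bound on its singular values follows from (14) and Weyl's inequality. Lemma 5 gives
$$
\|X\widehat C-P_*M_T\|\le49\eta\,\omega_r/g. \tag{15}
$$
Write $P_*M_T=XC_0$ with $C_0$ supported on $S$. The matrices $C_0$ and $C_{*r}$ have the same column space. By C1, $d_r(C_0)\ge\omega_r$ and $\|\widehat C-C_0\|\le49\eta\omega_r/(\kappa g)$. The remaining bound in (ii) follows from
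$$
\omega_r\|\sin\Theta(\widehat U,U_*)\|\le\|(I-\widehat U\widehat U^T)C_0\|\le\|C_0-\widehat C\|.
$$
Finally, $\|P_*M_T-P_*Y\|\le\epsilon$ by (E3). The matrix $P_*M_T-XC_{*r}=\nu P_*O_T$ has Frobenius norm $\nu\sqrt r$ and operator norm $\nu$. Part (iii) follows from (15). ∎

**Proof of Theorem 2.** Part (i) uses the primal–dual witness construction (Wainwright 2009), which Theorem 1(i) makes valid despite the rank constraint.

For each $j$, let $(A_{(j)},B_{(j)})$ minimize $Q(BA^T)$ over $A^TA=I$ and $B$ supported on $S_j$. Choose it as a measurable function of $P_{S_j}Y$, with the same choice for all $j\notin S$. Let $R_{(j)}$ be its residual.

Put $x_j=P_{S_j}^\perp X_j$, so that $\kappa\le\|x_j\|\le1$. The vector $x_j^TE$ is independent of $A_{(j)}$. Hence, with probability at least $1-\alpha$,
$$
\|x_j^TEA_{(j)}\|\le\sigma\big\{\sqrt r+\sqrt{2\log(p/\alpha)}\big\}\quad\text{for all }j.
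$$
We work on the intersection of this event with $\mathcal E$. We have
$$
X_j^TR_{(j)}=\beta_j^TX_{S_j}^TR_{(j)}+\|x_j\|^2C_*^jA_{(j)}+x_j^TEA_{(j)} .
$$
Condition (3) holds for the rows in $S_j$, and so
$$
\big\|X_j^TR_{(j)}-\|x_j\|^2C_*^jA_{(j)}\big\|\le t_j. \tag{16}
$$

For $j\notin S$, we have $C_*^j=0$ and $t_j\le\lambda_j$. The minimizer restricted to $S$ is thus a stationary point of the full problem. Its competitor in the proof of Lemma 1 is also supported on $S$. The argument for (13) therefore shows that its strength is at least $\omega_r-2\eta$. By Theorem 1(i) it equals $\widehat C$, which proves (i).

For (ii), suppose that $j\in S$ and $\widehat C^j=0$. Uniqueness gives $\widehat C=B_{(j)}A_{(j)}^T$, so $A_{(j)}$ spans the row space of $\widehat C$. By (3) and (16), $\kappa^2\|C_*^jA_{(j)}\|\le\lambda_j+t_j$. It remains to show that
$$
\|A_{(j)}^Tv\|\ge(3+4\nu/d_r)^{-1}
$$
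for each unit vector $v$ in the row space of $C_*$.

By (15), the principal angles between the column spaces of $X\widehat C$ and $M$ have sines at most $49\eta/g<1/2$. There is thus a vector $u$ in the column space of $X\widehat C$ with $M^Tu=v$ and $\|u\|\le2/d_r$. The vector
$$
y=\widetilde Y^Tu=v+\nu O_T^Tu+\Xi^Tu
$$
lies in the row space of $\widehat C$. We have $O_Tv=0$. Since $d_r\ge g$, we also have $\|\Xi^Tu\|\le34\eta/d_r\le1/2$. Therefore $\langle v,y\rangle\ge1/2$ and $\|y\|\le3/2+2\nu/d_r$. The claim follows from $\|A_{(j)}^Tv\|\ge\langle v,y\rangle/\|y\|$. ∎

**Proof of Theorem 3.** For both algorithms, $f(A_{t+1})\le\min_AQ(B_tA^T)\le f(A_t)$. The iterates are thus bounded, and the decrements of $f$ tend to zero. By continuity, every limit point $(A,B)$ minimizes $Q(BA^T)$ in each argument separately, so $BA^T$ is stationary. It suffices to show that it equals $\widehat C$.

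In case (i), this follows from the gap in $Q$ given by Theorem 1(i).

In case (ii), the vector $a$ in Algorithm 1 satisfies $\|P_XYa\|\ge d_r(P_XY)\ge d_r(P_SY)\ge\omega_r-\eta$. Also, $\|P_SYa\|\ge\|P_XYa\|-\|P_XE\|_{\rm op}$. The decrements tend to zero, so Lemma 1 shows that every limit point has strength at least
$$
\omega_r-2\eta-\|P_XE\|_{\rm op}\ge\omega_{r+1}+98\eta .
$$
Theorem 1(i) completes the proof. ∎

**Proof of Theorem 4.** For (i), we adapt to a general design the Fano argument with random right factors used by Cai & Zhang (2018) and Cai, Li & Ma (2021).

We first construct a family $\mathcal H$ of $(p-r)\times r$ matrices. Its members have at most $k=s-r$ nonzero rows, norm at most one and pairwise distances at least $1/2$, and $\log|\mathcal H|\ge c\psi$. Packing the unit ball on $k$ fixed rows gives at least $2^{kr}$ such matrices. If $k\le(p-r)/4$, there are also at least $\exp[ck\log\{(p-r)/k\}]$ binary vectors of length $p-r$ and weight $k$ with pairwise Hamming distances at least $k/2$ (Massart 2007, Lemma 4.10). Divide these by $\sqrt k$ and place them in the first column. If $k>(p-r)/4$, then $p/s<4$. In either case, the larger available family has the required size.

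For $\delta\in(0,1]$ and $H\in\mathcal H$, put $W_H=(I_r,\delta H^T)^T$. The rows of $(-\delta H',I)$ span the orthogonal complement of the column space of $W_{H'}$, and $(-\delta H',I)W_H=\delta(H-H')$. Both factors have operator norm at most $\sqrt2$. Distinct column spaces are therefore at $\sin\Theta$ distance at least $\delta/4$. We use two constructions.

- Take $C_*=(d/\kappa)W_HV^T$ with a fixed orthonormal $V$. Then $d_r\ge d$. The pairwise Kullback–Leibler divergences are at most $2d^2\delta^2/(\kappa^2\sigma^2)$.

- Take $C_*=\theta W_HG$, where $G$ is an $r\times q$ standard normal matrix and $\theta=d/(c_0\kappa\sqrt q)$. Given $H$, the columns of $Y$ are independent centered normal vectors with covariance $\Sigma_H=\sigma^2I+\theta^2XW_HW_H^TX^T$. The symmetrized divergence is
$$
\frac q2\operatorname{tr}\{(\Sigma_{H'}^{-1}-\Sigma_H^{-1})(\Sigma_H-\Sigma_{H'})\}\le\frac{q\|\Sigma_H-\Sigma_{H'}\|^2}{2\sigma^4}\le\frac{16d^4\delta^2}{c_0^4\kappa^4q\sigma^4}.
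$$

In the second construction, $d_r\ge d$ whenever $d_r(G)\ge c_0\sqrt q$. Since $q\ge2r$, this event has probability at least $3/4$ for a small absolute $c_0$. For large $q$, this follows from $\Pr\{d_r(G)\le\sqrt q-\sqrt r-t\}\le e^{-t^2/2}$ (Davidson & Szarek 2001). For the finitely many remaining pairs $(q,r)$, it follows because $G$ has full rank almost surely.

Choose $\delta$ to be a small multiple, depending on $\kappa$, of
$$
\min\big\{1,\sqrt\psi\,\max(\sigma/d,\ \sigma^2\sqrt q/d^2)\big\}.
$$
In one of the two constructions, all divergences are then at most $\frac14\log|\mathcal H|$. By Fano's inequality, the error is at least $\delta/8$ with average probability at least $1/2$. Discarding the event $d_r(G)<c_0\sqrt q$ leaves probability at least $1/4$. This proves (i).

For (ii), write $z_i=Y^TX_i=w_iv+\xi_i$. Here $\|v\|=1$, $|w_i|\le\sqrt q$, and the $\xi_i$ are independent standard normal vectors. With probability at least $1-1/p$, for all $i\ne j$,
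$$
\|\xi_j\|\ge\sqrt q-\lambda,\qquad|v^T\xi_j|\le\lambda/4,\qquad|\xi_i^T\xi_j|\le\lambda\|\xi_j\|/4 .
$$
Fix $j\notin S$ and put $a_j=\xi_j/\|\xi_j\|$. Then $z_j^Ta_j>\lambda$, while $|z_i^Ta_j|\le\lambda/3+\lambda/4<\lambda$ for $i\ne j$. Soft thresholding gives
$$
f(a)=\|Y\|^2-\sum_i(|z_i^Ta|-\lambda)_+^2 .
$$
Near $a_j$, this equals $\|Y\|^2-(z_j^Ta-\lambda)^2$, which has a strict local minimum on the sphere at $a_j$. The optimal $B$ is unique for each $a$. Hence the matrix whose only nonzero row is $C^j=(\|\xi_j\|-\lambda)a_j^T$ is a strict local minimizer. Its strength is $\{\|\xi_j\|(\|\xi_j\|-\lambda)\}^{1/2}\ge\sqrt q-2\lambda$. ∎
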